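# A short proof of asymptotic normality in functional single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Wang (2011) state that refined minimum average variance estimation gives a $\sqrt n$-consistent, asymptotically normal index estimator for longitudinal data. We give a short proof, based on writing the score as an average of local partial covariances. It covers the untrimmed iteration, longitudinal and time-invariant covariates, and growing numbers of measurements per subject, and it uses only two moments of the errors. The printed statement needs corrections to its covariance formula and its lower bound on the bandwidth, and some regularity conditions must be made explicit. We prove the corrected statement and give counterexamples to the printed one.

## 1. Introduction

A single-index model lets a response depend on a covariate $Z\in\mathbb R^p$ only through one projection $\beta_0^TZ$. The unit vector $\beta_0$ can be estimated at the parametric rate with a bandwidth suited to the link function [Härdle, Hall and Ichimura (1993)]. Refined minimum average variance estimation, or rMAVE, does this by alternating two least-squares steps [Xia, Tong, Li and Zhu (2002)]. Its limit law for independent observations is due to Xia (2006). Jiang and Wang (2011), hereafter JW, carried the method over to the model

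$$
\mathbb E\{Y(t)\mid Z(t)\}=\mu\{t,\beta_0^TZ(t)\},\tag{1.1}
$$

in which each of $n$ subjects is measured at $N$ random times. Their main result, Theorem 3.1, is the asymptotic normality of the index estimator.

The proofs known to us, those of Xia and JW, expand every local regression coefficient and substitute the expansions into the update. In JW this leads to six families of double sums and the block inversion of a nearly singular matrix. Our aim is to avoid these calculations. The local score is a partial covariance, so the affine parts of both $Y$ and $Z$ can be deleted exactly. The remainder is then a single product of two small factors, and one noise term is left to study. A rescaling replaces the block inversion.

Deleting affine parts is the device of Frisch and Waugh (1933), familiar in semiparametrics from Robinson (1988) and Speckman (1988). The noise term is handled by the projection of Hoeffding (1948), as in Powell, Stock and Stoker (1989). The final recursion with factor $1/2$ is that of Xia and JW. Beyond elementary probability and the Lindeberg theorem, the proof uses one textbook maximal inequality, stated in Appendix D.

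The theorem is false exactly as printed. Two factors in its covariance must be changed, and the bandwidth condition $n\mathbb E(N)h^2\to\infty$ is too weak. We use $n\mathbb E(N)h^4\to\infty$ and show that the exponent cannot be lowered. This range includes the optimal rate $n\mathbb E(N)h^6\asymp1$. That rate is the only one reached by the argument of JW, whose Appendix B treats smoothed errors as $O_p(h^2)$.

Section 2 describes the estimator, and Section 3 derives the theorem from two approximations proved in the Appendix. Section 4 justifies the corrections and is not needed for the proof. Section 5 concludes.

## 2. Methodology

The sampling scheme is that of JW. Subjects are i.i.d., $p\ge2$ and $Z$ is bounded. The measurement times are i.i.d. and independent of the covariate and error processes. The number $N$ is independent of all these, and only its law may vary with $n$.

We label observations by single letters $a,b$ and write $a\in i$ when $a$ belongs to subject $i$. With $X_a=(T_a,\beta_0^TZ_a)$,

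$$
Y_a=\mu(X_a)+\epsilon_a,\qquad \mathbb E(\epsilon_a\mid T_a,Z_a)=0.
$$

### 2.1. Estimation

Let $h_t,h_z$ be the bandwidths, and put $h=h_z$, $m=n\mathbb EN$ and $\kappa=mh_th_z$. For $x\in\mathbb R^2$, write $x/\mathbf h=(x_1/h_t,x_2/h_z)^T$. Given a unit vector $\beta$, a kernel $K$ and a center $b$, define

$$
u_{ab}=\bigl(T_a-T_b,\ \beta^T(Z_a-Z_b)\bigr)/\mathbf h,\qquad q_{ab}=(1,u_{ab}^T)^T,\qquad
\langle g\rangle_b=\frac1\kappa\sum_aK(u_{ab})g_a .
$$

Set $\hat f_b=\langle1\rangle_b$ and $\Gamma_b=\langle qq^T\rangle_b$. The local linear fit at $b$ has index slope and residuals

$$
d_b=h^{-1}e_3^T\Gamma_b^{-1}\langle qY\rangle_b,\qquad r_{ab}=Y_a-q_{ab}^T\Gamma_b^{-1}\langle qY\rangle_b,
$$

where $e_3=(0,0,1)^T$. We often drop the subscript $b$.

### 2.2. Algorithm

One rMAVE step from $\beta$ consists of the following.

1. Compute the local linear fit at every observation $b$.
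2. Minimize $\sum_b\hat f_b^{-1}\langle\{r-d_b(\gamma-\beta)^T(Z-Z_b)\}^2\rangle_b$ over $\gamma\in\mathbb R^p$.
3. Return $\Phi(\beta)=\gamma/|\gamma|$.

The iterates are $\hat\beta_{(k+1)}=\Phi(\hat\beta_{(k)})$. As in JW, we assume $\hat\beta_{(0)}=\beta_0+O_p(n^{-1/2})$. The estimator $\hat\beta$ may be any limit point of the iterates, or $\hat\beta_{(k_n)}$ for any $k_n\to\infty$ in probability.

## 3. Asymptotic results

Assumptions H.1–H.6 are listed in Appendix A. Let $\mu_z$ be the derivative of $\mu$ in its second argument, let $\eta(x)=\mathbb E(Z\mid X=x)$, and put

$$
V=Z-\eta(X),\qquad \psi=\mu_z(X)V\epsilon,\qquad W=\mathbb E\{\mu_z(X)^2VV^T\},\qquad L=\frac1m\sum_a\psi_a .
$$

Since $\beta_0^TV=0$ and $W$ has rank $p-1$, its Moore–Penrose inverse satisfies $W^+W=I-\beta_0\beta_0^T$. Also $\mathbb EL=0$ and

$$
n\operatorname{var}(L)=\Sigma_n^*:=\frac{1}{\mathbb EN}\,\mathbb E(\psi\psi^T)+\frac{\mathbb E\{N(N-1)\}}{(\mathbb EN)^2}\,\mathbb E(\psi\psi'^T),\tag{3.1}
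$$

where $\psi'$ comes from a second measurement of the same subject. Hence $L=O_p(n^{-1/2})$.

The solution of step 2 is $\gamma=\beta+D^{-1}S$, where

$$
D=\frac1m\sum_b\frac{d_b^2}{\hat f_b}\langle(Z-Z_b)(Z-Z_b)^T\rangle_b,\qquad
S=\frac1m\sum_bd_bs_b,\qquad s_b=\frac{\langle(Z-Z_b)r\rangle_b}{\hat f_b}.
$$

The normal equations $\langle qr\rangle=0$ give $\beta^TS=0$ and

$$
\hat f s=\langle ZY\rangle-\langle Zq^T\rangle\Gamma^{-1}\langle qY\rangle.\tag{3.2}
$$

The right side is unchanged when an affine function of $u$ is subtracted from $Y$ or from $Z$.

Fix $R>0$. Let $\mathcal B$ be the set of unit vectors $\beta$ for which $\delta=\beta-\beta_0$ has length at most $R/\sqrt n$, and let $J=I-\beta\beta^T+\beta\beta^T/h$. Appendix B uses (3.2) to show that, uniformly on $\mathcal B$,

$$
JDJ=2W+\mathbb E(\mu_z^2)\beta_0\beta_0^T+o_p(1),\tag{3.3}
$$

$$
S=L-W\delta+o_p(n^{-1/2}).\tag{3.4}
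$$

The limit in (3.3) is invertible, and $JS=S$. Thus $D^{-1}S=Jy$, where

$$
y=(JDJ)^{-1}S=\tfrac12W^+(L-W\delta)+o_p(n^{-1/2}).
$$

It follows that $\gamma=(1+\beta^Ty/h)\beta+(I-\beta\beta^T)y$. Here $\beta^Ty/h=o_p(1)$, because $nh^2\to\infty$ by H.1. Normalizing, and using $W^+W\delta=\delta+O(1/n)$, we obtain

$$
\Phi(\beta)-\beta^*=\tfrac12(\beta-\beta^*)+o_p(n^{-1/2}),\qquad \beta^*=\beta_0+W^+L,\tag{3.5}
$$

uniformly on $\mathcal B$.

**Theorem 3.1.** *Assume H.1–H.5 and either H.6 or H.6′. With probability tending to one all iterates are defined, and*

$$
\hat\beta-\beta_0=W^+L+o_p(n^{-1/2}).
$$

*If $(N/\mathbb EN)^2$ is uniformly integrable and $\Sigma_n^*\to\Sigma^*$, both of which are automatic when the law of $N$ is fixed, then*

$$
\sqrt n(\hat\beta-\beta_0)\xrightarrow{\ \mathcal D\ }N_p(0,\,W^+\Sigma^*W^+).
$$

**Proof.** Let $r_n$ be the supremum over $\mathcal B$ of the length of the remainder in (3.5). Consider the event that $\hat\beta_{(0)}\in\mathcal B$, $|W^+L|\le R/(2\sqrt n)$ and $r_n\le R/(4\sqrt n)$. Its probability has lower limit arbitrarily close to one when $R$ is large. On this event $\Phi$ maps $\mathcal B$ into itself, and

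$$
|\hat\beta_{(k)}-\beta^*|\le2^{1-k}R/\sqrt n+2r_n\qquad\text{for all }k.
$$

This proves the expansion.

The vector $L$ is the average of the $n$ i.i.d. vectors $(\mathbb EN)^{-1}\sum_{a\in i}\psi_a$. Their squared lengths are at most $(N_i/\mathbb EN)^2\cdot N_i^{-1}\sum_{a\in i}|\psi_a|^2$. Given $N_i$, the second factor is an average of copies of one integrable variable, and such averages are uniformly integrable. The product is therefore uniformly integrable, and the Lindeberg theorem applies. ∎

## 4. Corrections to the printed statement

Let $(U_1,U_2)$ be the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Every unit projection of this vector is uniform on $[-1,1]$. Independently, let $T$ be uniform on $[0,1]$ and $\epsilon$ standard normal. Take $N=1$, $\beta_0=(1,0)^T$ and $Y=U_1+\epsilon$. With either $Z=(U_1,U_2)^T$ or $Z=(U_1,U_1+U_2)^T$, assumptions A.2–A.6 of JW hold, as do H.2–H.6. The conditions on pairs of measurements are vacuous.

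### 4.1. The covariance

In place of $W$, JW use $\mathbb E\{\mu_z^2G(Z)\}/2$ with $G(z)=\mathbb E\{(Z-z)(Z-z)^T\}$. This equals $W$ if the expectation defining $G$ is made conditional on time and index. The conditioning matters. For $Z=(U_1,U_1+U_2)^T$ we have $W=\Sigma^*=\operatorname{diag}(0,1/3)$, so the second coordinate of $\hat\beta$ has asymptotic variance $3$. The printed formula gives $3/4$.

JW also write $(\mathbb EN-1)/\mathbb EN$ for the second coefficient in (3.1). The two agree only for nonrandom $N$.

When the law of $N$ varies with $n$, some Lindeberg condition is needed. Modify the example by adding a normal subject effect to $\epsilon$ and letting $N=\lceil\sqrt n\rceil$ with probability $1/n$, keeping $Z$ constant in time. Then H.2 holds, but the limit of $\sqrt nL$ has a nondegenerate compound Poisson component.

### 4.2. The bandwidth

The following bandwidths satisfy assumption A.1 of JW.

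**Proposition 4.1.** *In the example with $N=1$ and $Z=(U_1,U_2)^T$, let $K$ be continuously differentiable and $h_t=h_z=n^{-\alpha}$, where $1/4<\alpha<1/2$. Then no sequence of fixed points of $\Phi$ is $\sqrt n$-consistent.*

The proof is in Appendix C. The cause is a quadratic form in the errors. The same phenomenon is known for average derivative estimators [Cattaneo, Crump and Jansson (2014)].

## 5. Discussion and conclusions

Identity (3.2) shows why undersmoothing is unnecessary. The bias is a product of two Taylor remainders, $O(h^2)$ for $\mu$ and $o(h)$ for $\eta$, and so is $o(n^{-1/2})$ when $mh^6$ is bounded. At the other end, $mh^4\to\infty$ says that the noise in the local slopes vanishes. Proposition 4.1 shows that this exponent is sharp over the designs considered. We do not claim that the condition is necessary for each design with $\mathbb EN\to\infty$.

Like the theorem of JW, ours is local. It does not assert that the iterates converge for fixed $n$, but it applies to all their limit points.

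## Appendix A: Assumptions

The kernel $K$ is an even, Lipschitz, compactly supported density with $K(0)>0$ and $\int uu^TK(u)\,du=I_2$. A prime on $X$ or $\epsilon$ denotes a second measurement of the same subject.

- **H.1** $h_t\asymp h_z\to0$, $\mathbb E(N)h^2\to0$, $mh^4\to\infty$ and $mh^6=O(1)$.
- **H.2** $N\ge1$ and $\mathbb EN^2=O\{(\mathbb EN)^2\}$.
- **H.3** $\mu$ is $C^2$ and $\eta$ is $C^1$ on a neighborhood of the support $\Omega$ of $X$.
- **H.4** $\Omega$ is a rectangle or, more generally, the closure of a bounded Lipschitz domain. The density $f$ of $X$ is Lipschitz and bounded away from zero on $\Omega$.
- **H.5** $\mathbb E(\epsilon^2\mid X)$ is bounded, and $W$ has rank $p-1$.
- **H.6** $(X,X')$ has a density whose product with $\mathbb E\{(1+|\epsilon|)(1+|\epsilon'|)\mid X,X'\}$ is bounded.
- **H.6′** $Z$ is time invariant and $\mathbb E(N)h\to0$.

Apart from the bandwidth correction, H.1 and H.2 are A.1 and A.2 of JW. Conditions H.3–H.6 correspond to their A.3–A.6, imposed only at $\beta_0$ and with fewer derivatives.

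We have listed three things that JW use without listing them: differentiability of $\eta$ (their Lemma D.3), the rank condition (their definition of $\tilde G^+$), and second-moment bounds (their Lemma C.1). The shape of $\Omega$ and the condition $K(0)>0$ ensure that local fits exist at the boundary, which JW do not discuss.

## Appendix B: Proofs of (3.3) and (3.4)

Put $\sigma=\kappa^{-1/2}$ and $\tau=(\sqrt n\,h)^{-1}$. Since $\tau^2=\mathbb E(N)h^2/(mh^4)$, H.1 gives

$$
\tau\to0,\qquad n^{-1/2}\lesssim\sigma\lesssim\tau,\qquad \sigma=o(h),\qquad \tau\sigma=o(n^{-1/2}),\qquad h\sigma+h^3\lesssim n^{-1/2}.\tag{B.1}
$$

We may assume $N\le C\sqrt n\,\mathbb EN$. Indeed, by H.2, truncating $N$ at $\lceil M\sqrt n\,\mathbb EN\rceil$ changes the sample with probability $O(M^{-2})$ and changes $m$ by a factor $1+o(1)$.

For a quantity $g_b(\beta)$ attached to the centers, write

$$
\|g\|^2=\frac1m\sum_b\sup_{\beta\in\mathcal B}|g_b(\beta)|^2 .
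$$

A superscript $0$ means evaluation at $\beta_0$. Let $\bar g(x)$ be the expectation of $\langle g\rangle^0$ when the center $X_b$ is replaced by a nonrandom point $x$. Write $\bar f=\bar1$ and $\bar\Gamma=\overline{qq^T}$. Functions of $x$ are evaluated at $X_b$ unless stated otherwise.

The kernel is bounded below on a disc about $0$. For $x\in\Omega$, the part of that disc lying in $(\Omega-x)/\mathbf h$ has area bounded below, so it cannot concentrate near a line. Hence $\bar\Gamma^{-1}$ is uniformly bounded. At distance more than $Ch$ from $\partial\Omega$,

$$
\bar\Gamma(x)=f(x)I_3+O(h).\tag{B.2}
$$

By Lemma D.2, we may work on an event of probability tending to one on which $\Gamma$, $\Gamma^{-1}$ and $1/\hat f$ are bounded uniformly in $b$ and $\beta$.

**The local fits.** Expand $\mu$ and $\eta$ to first order at $X_b$. Up to affine functions of $u_{ab}$, the variables $Y_a$ and $Z_a$ equal

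$$
Y^*=\epsilon_a-\mu_z(X_b)\,\delta^T(Z_a-Z_b)+\rho,\qquad
Z^*=V_a-\eta_z(X_b)\,\delta^T(Z_a-Z_b)+\tilde\rho .
$$

The Taylor remainders $\rho,\tilde\rho$ depend only on $(X_b,X_a)$. They matter only when $|X_a-X_b|\le Ch$, and we set them to zero elsewhere. Then $|\rho|\le Ch^2$ and $|\tilde\rho|\le\omega$, for a sequence with $n^{-1/2}\le\omega=o(h)$. Put $\lambda=h^2+n^{-1/2}$.

Apply Lemma D.2 with $\phi$ an entry of $Kqq^T$ and $g$ an entry of $1$, $Z$, $V$, $VZ^T$, $VV^T$, $\rho/h^2$, $V\rho/h^2$ or $\tilde\rho/\omega$. Let $\Delta$ be the sum of the absolute values of the resulting design deviations, and $\xi$ the corresponding sum for the error averages. Since $\mathbb E(V\mid X)=0$,

$$
\langle Z^*q^T\rangle=O(\Delta+\omega),\qquad \langle qY^*\rangle=O(\xi+\lambda),
$$

$$
\langle Z^*Y^*\rangle=\langle V\epsilon\rangle-\mu_z\overline{VV^T}\delta+O\{\Delta\lambda+\omega(\xi+\lambda)\}.
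$$

Identity (3.2), applied to $Y^*$ and $Z^*$, now gives

$$
\hat fs=\langle V\epsilon\rangle-\mu_z\overline{VV^T}\delta+O\{(\Delta+\omega)(\xi+\lambda)\}.
$$

By Lemma D.2 and (B.1), the remainder has norm $O_p\{(\tau+\omega)(\sigma+\lambda)\}=o_p(n^{-1/2})$. For the slope we have exactly $h(d-\mu_z)=e_3^T\Gamma^{-1}\langle qY^*\rangle$.

In both formulas replace $\Gamma^{-1}$ and $1/\hat f$ by $\bar\Gamma^{-1}$ and $1/\bar f$, from which they differ by $O(\Delta)$. Also replace $\langle q\rho\rangle$ by $\overline{q\rho}$, and the error averages by their values at $\beta_0$. By Lemma D.2 this costs $O_p(\tau\sigma+\tau\lambda)=o_p(n^{-1/2})$ in norm. Finally, $\overline{VV^T}/\bar f$ tends boundedly and almost everywhere to $\Lambda(x)=\mathbb E(VV^T\mid X=x)$. Therefore

$$
\|s-B+\mu_z\Lambda\delta\|=o_p(n^{-1/2}),\qquad \|d-\bar d-A/h\|=O_p(\tau),\tag{B.3}
$$

where

$$
A=e_3^T\bar\Gamma^{-1}\langle q\epsilon\rangle^0,\qquad B=\langle V\epsilon\rangle^0/\bar f,\qquad
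\bar d:=\mu_z+h^{-1}e_3^T\bar\Gamma^{-1}\overline{q\rho}=\mu_z+O(h).
$$

Since $\|A\|+\|B\|=O_p(\sigma)$, we also have $\|d-\mu_z\|=o_p(1)$.

**Proof of (3.3).** Within a window, $J(Z_a-Z_b)=V_a-V_b+u_{ab,2}\beta_0+o(1)$ uniformly. By Lemma D.2 and (B.2), the matrix $J\langle(Z-Z_b)(Z-Z_b)^T\rangle J/\hat f$ is bounded and differs from $\Lambda(X_b)+V_bV_b^T+\beta_0\beta_0^T$ by $o_p(1)$ in norm. Multiply by $d_b^2$, average over $b$, and use $\|d-\mu_z\|=o_p(1)$. The result follows because $m^{-1}\sum_b g(T_b,Z_b)$ has variance $O(1/n)$ for bounded $g$. ∎

**Proof of (3.4).** By (B.3), (B.1) and the Cauchy–Schwarz inequality,

$$
S=U-W\delta+o_p(n^{-1/2}),\qquad U=\frac1m\sum_b\{(\bar d+A/h)B\}(X_b).
$$

The term $U$ does not depend on $\beta$. We must show that $U=L+o_p(n^{-1/2})$.

Split $A=\sum_jA_j$ and $B=\sum_kB_k$ by subject. For fixed $x$, both $A_j(x)$ and $B_j(x)$ are centered and bounded by $CG_j(x)$, with $G_j$ as in Appendix D. Let the measure $\nu_i$ put mass $1/m$ at each $X_b$, $b\in i$. Then

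$$
U=\sum_{i,k}\nu_i(\bar dB_k)+\frac1h\sum_{i,j,k}\nu_i(A_jB_k).
$$

*(i) Terms with $i=j$ or $i=k$.* At a fixed point, a sum of the $A_j$ or $B_j$ over the other subjects has root mean square $O(\sigma)$. By (D.3), these terms together have expected length $O(\sigma^2+\sigma^3/h+\tau\sigma^2/h)=O(\tau\sigma)$.

*(ii) Terms with distinct indices.* Write $\nu_i=P/n+\nu_i^\circ$, where $P$ is the law of $X$. We obtain $(1-1/n)P(\bar dB)$ and, with coefficients at most one, the three sums

$$
\sum\nu_i^\circ(\bar dB_k),\qquad h^{-1}\sum P(A_jB_k),\qquad h^{-1}\sum\nu_i^\circ(A_jB_k).
$$

Each summand is centered in each of its subjects, so summands with different index sets are orthogonal. The total variations of the measures $\nu_i^\circ$ and $A_j\,dP$ have second moments $O(n^{-2})$, by H.2. Also $\sup_x\mathbb EG_k(x)^2\le C\sigma^2/n$. By independence and Cauchy–Schwarz, the three sums have second moments of orders

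$$
\sigma^2/n,\qquad \sigma^2/(nh^2),\qquad \sigma^4/(nh^2),
$$

all of which are $o(1/n)$. The remaining term is

$$
P(\bar dB)=\frac1m\sum_a\ell_n(X_a)V_a\epsilon_a,\qquad
\ell_n(y)=\frac1{h_th_z}\int_\Omega K\Bigl(\frac{y-x}{\mathbf h}\Bigr)\frac{\bar d(x)f(x)}{\bar f(x)}\,dx .
$$

The functions $\ell_n$ are bounded and tend to $\mu_z$ in the interior of $\Omega$. Thus $P(\bar dB)-L$ is centered, with variance $o(1/n)$.

*(iii) Terms with $j=k\ne i$.* These sum to

$$
\frac1{mh\kappa}\sum_k\sum_{a,a'\in k}\epsilon_a\epsilon_{a'}V_{a'}\pi_{aa'},\qquad
\pi_{aa'}=\frac1\kappa\sum_{b\notin k}\frac{e_3^T\bar\Gamma(X_b)^{-1}q^0_{ab}}{\bar f(X_b)}K(u^0_{ab})K(u^0_{a'b}).
$$

Only pairs with $|X_a-X_{a'}|\le Ch$ contribute. Given subject $k$, the variable $\pi_{aa'}$ has bounded mean and standard deviation $O(\sigma)=o(h)$. Put $w=(X_{a'}-X_a)/\mathbf h$. If $X_a$ is farther than $Ch$ from the boundary, (B.2) shows that the mean is within $O(h)$ of

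$$
\frac1{f(X_a)}\int u_2K(u)K(u+w)\,du=-\frac{w_2\,(K*K)(w)}{2f(X_a)}.\tag{B.4}
$$

The equality follows from the substitution $u\mapsto-u-w$. So the conditional mean of $|\pi_{aa'}|$ is $O(h)$ for interior pairs with $w_2=0$, and $O(1)$ for all pairs.

Give each contributing pair the weight $|\epsilon_a\epsilon_{a'}|$. By (D.2), the pairs with $X_a$ in a given disc of radius $h$ have expected total weight $O(\kappa)$. Hence all pairs weigh $O(m)$, and the boundary pairs, covered by $O(1/h)$ discs, weigh $O(mh)$. Pairs with $w_2\neq0$ weigh $O\{n\mathbb E(N^2)h^2\}$ under H.6 and do not occur under H.6′. The expected length of (iii) is therefore at most

$$
C\,\frac{mh+n\mathbb E(N^2)h^2}{mh\kappa}=O(\sigma^2+\tau n^{-1/2})=o(n^{-1/2}).\qquad∎
$$

## Appendix C: Proof of Proposition 4.1

At a fixed point, $S=cD\beta$ for a scalar $c$, and $\beta^TS=0$ forces $S=0$. It suffices to show that, for every $R$, the probability that $S$ has no zero in $\mathcal B$ is at least $1/60-o(1)$. Here $\sigma=\tau\to0$ polynomially and $n^{-1/2}=o(\sigma^2)$.

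Write $\beta=(\cos\theta,\sin\theta)^T$ with $\theta=O(n^{-1/2})$. Put $\beta_\perp=(-\sin\theta,\cos\theta)^T$, $v=\beta_\perp^TZ$ and $y=\epsilon-v\sin\theta$. Bernstein's inequality on a polynomial grid shows that the kernel averages of design variables used below are uniformly within $o_p(1)$ of their means. We condition on a design for which all windows contain $O(nh^2)$ points and all $\Gamma^{-1}$ are bounded.

With $\tilde v=v-\langle vq^T\rangle\Gamma^{-1}q$, identity (3.2) gives

$$
\beta_\perp^TS=\frac1n\sum_b\{\cos\theta+h^{-1}e_3^T\Gamma^{-1}\langle qy\rangle\}\frac{\langle\tilde vy\rangle}{\hat f}
=c(\theta)+l(\theta)^T\boldsymbol\epsilon+\boldsymbol\epsilon^TQ(\theta)\boldsymbol\epsilon,
$$

where $\boldsymbol\epsilon$ is the vector of errors and $Q$ is symmetric. Let a dot denote $d/d\theta$. Counting points in windows yields

$$
|c|\le Cn^{-1/2},\qquad |l_a|+h|\dot l_a|\le \frac Cn,\qquad
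|Q_{aa'}|+h|\dot Q_{aa'}|\le \frac{C\,\mathbf 1\{|X_a-X_{a'}|\le Ch\}}{n^2h^3}.
$$

In particular, the Frobenius norm $|\dot Q|_F$ is $O(\sigma^2/h)$. Bound increments by integrals of derivatives. Uniformly in $\theta$, the linear term is then $O_p(n^{-1/2})$, and $\Xi(\theta)=\boldsymbol\epsilon^TQ\boldsymbol\epsilon-\operatorname{tr}Q$ equals $\Xi(0)+O_p(\tau\sigma^2)$.

For fixed $\theta$, we have $\operatorname{tr}Q=\sum_ac_av_a$, where the $c_a=O(n^{-2}h^{-3})$ depend only on the times and the values $\beta^TZ$. Given only those, the $v_a$ are independent, bounded and centered. Hoeffding's inequality gives $\operatorname{tr}Q=O_p(\sigma^3\log n)$ on a grid of $n$ equally spaced values of $\theta$. Since $|\operatorname{tr}\dot Q|\le Cn$, the trace changes by $O(n^{-1/2})$ between grid points. Thus, uniformly,

$$
\beta_\perp^TS=\Xi(0)+o_p(\sigma^2).
$$

At $\theta=0$ we have $\tilde v=v+o_p(1)$ uniformly, and $f=1/2$. By (B.4), uniformly over interior pairs,

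$$
n^2h^3Q_{aa'}(0)=\tfrac12(v_a-v_{a'})\,w_2\,(K*K)(w)+o_p(1).
$$

The sum of squares of the leading terms is a $U$-statistic with mean of exact order $n^2h^2$ and variance $O(n^3h^4+n^2h^2)$. Hence $|Q(0)|_F\ge c_0\sigma^2$ with probability tending to one, for some $c_0>0$.

Given the design, $\Xi(0)$ is a centered Gaussian quadratic form, with variance $2|Q(0)|_F^2$ and kurtosis at most $15$. By the Paley–Zygmund inequality, $|\Xi(0)|\ge|Q(0)|_F$ with probability at least $1/60$. ∎

## Appendix D: Auxiliary results

We use the following case of van der Vaart and Wellner (1996, Theorem 2.14.1). Let $O_1,\dots,O_n$ be i.i.d. and let $\Theta\subset\mathbb R^k$ be bounded. If $|g_\theta|\le\Psi$ and $|g_\theta-g_{\theta'}|\le\Psi|\theta-\theta'|$ for $\theta,\theta'\in\Theta$, then

$$
\mathbb E\sup_{\theta\in\Theta}\Bigl|\sum_i\{g_\theta(O_i)-\mathbb Eg_\theta(O_i)\}\Bigr|^2\le Cn\,\mathbb E\Psi(O_1)^2,\tag{D.1}
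$$

where $C$ depends only on $k$ and the diameter of $\Theta$.

The assumptions of Theorem 3.1 and the truncation of $N$ are in force. For a constant $c\ge1$, enlarged when necessary, put

$$
F_i(x)=\frac1\kappa\sum_{a\in i}\mathbf 1\{|X_a-x|\le ch\},\qquad
G_i(x)=\frac1\kappa\sum_{a\in i}(1+|\epsilon_a|)\mathbf 1\{|X_a-x|\le ch\}.
$$

**Lemma D.1.** *For each fixed integer $j\ge0$,*

$$
\sup_x\,n\,\mathbb E\{F_i(x)^jG_i(x)^2\}\le C\tau^j\sigma^2,\tag{D.2}
$$

$$
n\,\mathbb E\nu_i(G_i)\le C\sigma^2,\qquad n\,\mathbb E\nu_i(F_i^jG_i^2)\le C\tau^{j+1}\sigma^2.\tag{D.3}
$$

**Proof.** The diagonal terms of $\mathbb E(\kappa G_i)^2$ sum to $O\{\mathbb E(N)h^2\}$. The others sum to $O\{\mathbb E(N^2)h^4\}$ under H.6. Under H.6′ they sum to $O\{\mathbb E(N^2)h^3\}$, by H.5 and the independence of the times. In both cases the total is $O(\kappa/n)$, which is (D.2) for $j=0$.

Each further factor $\kappa F_i$ adds a label that either repeats an earlier one or is new. For a new label, bound the indicator by $\mathbf 1\{|T_a-x_1|\le ch\}$. This is independent of the other factors and has mean $O(h)$. Given $N$, each factor $F_i$ therefore costs at most $C(1+Nh)/\kappa\le C\tau$.

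For (D.3), cover $\Omega$ by $O(h^{-2})$ discs of radius $h$. The disc centered at $x$ has $\nu_i$-mass at most $Ch^2F_i(x)$. On it, $F_i$ and $G_i$ are bounded by their values at $x$ with $c+1$ in place of $c$. Now use (D.2) and $F_i\le G_i$. ∎

**Lemma D.2.** *Let $\phi$ be Lipschitz with compact support, and let $g(x,t,z)$ be measurable and bounded uniformly in $n$. Define the error average and the design deviation by*

$$
\xi_b=\frac1\kappa\sum_a\phi(u_{ab})g(X_b,T_a,Z_a)\epsilon_a,\qquad
\Delta_b=\frac1\kappa\sum_a\phi(u_{ab})g(X_b,T_a,Z_a)-M(X_b),
$$

*where $M(x)=(h_th_z)^{-1}\mathbb E[\phi\{(X-x)/\mathbf h\}g(x,T,Z)]$. Then $\sup_{b,\beta}|\Delta_b|$ is $O_p(1)$, and is $o_p(1)$ if $g=1$. Moreover,*

$$
\|\Delta\|=O_p(\tau),\qquad\|\xi\|=O_p(\sigma),\qquad\|\xi-\xi^0\|+\|\Delta\xi\|=O_p(\tau\sigma),
$$

*even if $\Delta$ and $\xi$ are built from different pairs $(\phi,g)$.*

**Proof.** First take $g=1$ and $\beta=\beta_0$, and let the center $x$ range over a disc of radius $h$. Apply (D.1) with parameter $x/h$ and envelope $CF_i$. The squared supremum of the deviation has mean $O(\sigma^2)$. Summing over $O(h^{-2})$ discs gives $O(\sigma^2/h^2)=o(1)$.

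Choosing $\phi$ above an indicator shows that $\sup_x\sum_iF_i(x)=O_p(1)$. Since $|u_{ab}-u_{ab}^0|\le C\tau$, it follows for every $g$ that $\sup|\Delta^0|=O_p(1)$ and $\sup|\Delta-\Delta^0|=O_p(\tau)$. This proves the first assertion.

Next fix $b\in i$, and let $\mathbb E_i$ denote expectation given subject $i$. We have $\Delta_b^0=\Delta'+O(F_i+1/n)$ and $\xi_b^0=\xi'+O(G_i)$, where $\Delta'$ and $\xi'$ are centered i.i.d. sums over the other subjects. For centered i.i.d. pairs $(x_j,y_j)$,

$$
\mathbb E\Bigl(\sum x_j\Bigr)^2\Bigl(\sum y_j\Bigr)^2\le3n^2\,\mathbb Ex_1^2\,\mathbb Ey_1^2+n\,\mathbb E(x_1^2y_1^2).
$$

Together with (D.2), this gives the first two of the bounds

$$
\begin{aligned}
\mathbb E_i\{(\Delta_b^0)^2+(\xi_b^0)^2\}&\le C(\sigma^2+G_i^2),\\
\mathbb E_i(\Delta_b^0\xi_b^0)^2&\le C(\tau^2\sigma^2+\sigma^2G_i^2+F_i^2G_i^2),\\
\mathbb E_i\sup_\beta(\xi_b-\xi_b^0)^2&\le C\tau^2(\sigma^2+G_i^2),
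\end{aligned}
$$

with $F_i$ and $G_i$ evaluated at $X_b$. The third is (D.1) for the other subjects, with parameter $\sqrt n\,\delta$ and envelope $C\tau G_j(X_b)$.

Integrate these bounds against $\nu_i$, sum over $i$ and use (D.3). This yields $\|\Delta^0\|+\|\xi^0\|=O_p(\sigma)$ and $\|\Delta^0\xi^0\|+\|\xi-\xi^0\|=O_p(\tau\sigma)$. The uniform bounds above and the identity

$$
\Delta\xi=\Delta^0\xi^0+(\Delta-\Delta^0)\xi^0+\Delta(\xi-\xi^0)
$$

complete the proof. ∎
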